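# Block Selection and Endless Training in Differentially Private ML Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) ML platforms such as Sage keep a privacy budget for each block of a growing database. Each training pipeline can trade the number of blocks it reads against the budget it spends on them, and the platform is meant to run forever if data arrives fast enough. We ask whether it can. If a planner who knows the whole workload can serve it with budget 1 per block, what budget does an online platform need?

The answer is $\Theta(\log\log n)$ after $n$ blocks. We present *Thyme*, a scheduler that attains this bound while seeing only ACCEPT and RETRY outcomes and paying for every failed attempt. The matching lower bound holds even for randomized schedulers that are told each pipeline's tradeoff, so no fixed budget suffices. Together, the bounds characterize the sustainable per-block budgets, up to a constant factor, by a Kraft inequality. If the database grows $1+\eta$ times faster than the planner needs, a fixed budget does suffice, and its optimal size is $\Theta(\log\log(1/\eta))$.

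## 1 Introduction

A platform that trains private models on a data stream makes spending decisions it cannot take back. Consider a model that reaches its accuracy target either by reading all the data with a small privacy parameter, or by reading the newer half with a large one. The first choice uses up old blocks, which a later model may be unable to do without. The second uses up recent blocks much faster. The right choice depends on models that have not yet been submitted. Moreover, the platform usually learns that a choice works only by paying for it.

Lécuyer, Spahn, Vodrahalli, Geambasu and Hsu introduced this setting with Sage [1]. Their *block composition* charges a computation only to the blocks it reads. Their *privacy-adaptive training* retries a pipeline with more data or more budget until a validator accepts it. They argue that this permits endless operation when the database grows quickly relative to the workload, and they allocate data and budget by a heuristic.

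The weakest reasonable meaning of "quickly" is that *some* allocation serves the workload. We ask whether an online platform can then serve it too. General online load balancing [6, 7] needs $O(\log n)$ times the planner's budget on $n$ blocks, and it must be told each pipeline's tradeoff. We know of no earlier result that gives a better guarantee, or any lower bound that grows with $n$.

We present *Thyme*, a scheduler under which block $j$ incurs loss $O(\log\log j)$ over its whole lifetime (Theorem 3.1). Thyme knows neither the horizon nor the tradeoffs. It assumes only that pipelines are *elastic*: more data can replace a proportional amount of budget. It prices blocks so that trying all affordable configurations costs only a constant factor more than the standard bound for choosing one.

We then show that every scheduler needs $\Omega(\log\log n)$ (Theorem 4.6). This holds even if tradeoffs are announced and at most one pipeline arrives each time the database doubles. In particular, there is a random workload that a planner serves forever with budget 1, on which every online platform with a fixed budget fails with probability 1. Sage's privacy guarantee is unaffected, since the failure is a refusal to train.

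Table 1 summarizes the bounds. Section 5 also determines how much surplus data restores endless operation on a fixed budget.

| Scheduler sees | Elastic pipelines | Arbitrary monotone pipelines |
|---|---|---|
| the tradeoff, on arrival | $\Theta(\log\log n)$ | $\Theta(\log\log n)$ |
| only ACCEPT or RETRY | $\Theta(\log\log n)$ | $\Theta(\log n)$ |

**Table 1. Optimal worst-case loss of a block after $n$ blocks,** when the planner needs at most 1.

## 2 Background

### 2.1 Block Composition

The database consists of equal-sized blocks $1,2,\dots$, and at time $t$ it holds $[t]=\{1,\dots,t\}$. A *run* $(B,\epsilon)$ executes an $\epsilon$-DP pipeline, including its validation, on a nonempty set $B\subseteq[t]$. It adds the *charge* $\epsilon$ to the *loss* of every block in $B$. Access control refuses any run that would take a block above its ceiling.

Sage's Theorems 4.2 and 4.3 show that a common ceiling $K$ makes the whole stream $K$-DP, even when runs are chosen adaptively [1]. The proof bounds a record's privacy loss by the ceiling of its own block, so ceilings may also vary between blocks. All our results concern the loss that this accounting records.

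We group blocks into *generations* $G_g=\{2^g,\dots,2^{g+1}-1\}$ for $g\ge0$.

### 2.2 Workload Model

Pipeline $i=1,2,\dots$ arrives at time $t_i$, where $t_1\le t_2\le\cdots$. It has a set $A_i$ of pairs $(k,\epsilon)$, and a run $(B,\epsilon)$ is *sufficient* if $(|B|,\epsilon)\in A_i$. We always assume that $A_i$ is *monotone*, meaning closed under increasing $k$ or $\epsilon$.

**Definition 2.1 (Elastic Pipeline).** A pipeline is *elastic* if $(k,\epsilon)\in A_i$, $k'\ge k$ and $k'\epsilon'\ge k\epsilon$ imply $(k',\epsilon')\in A_i$.

A pipeline is elastic whenever its error is a nonincreasing function of $k$ and of $k\epsilon$. This includes the usual bounds $\alpha/\sqrt{k}+\gamma/(k\epsilon)$, which is also the form of Sage's test for sum-based statistics.

**Definition 2.2 (Feasible Workload).** A *plan* gives each pipeline one sufficient run $(B_i,\epsilon_i)$ with $B_i\subseteq[t_i]$. A workload is *feasible* if some plan has $\sum_{i:j\in B_i}\epsilon_i\le1$ for every block $j$.

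The constant 1 only fixes the unit of budget. A workload may depend on earlier outcomes, in which case we require every realization to be feasible.

A *scheduler* must run each pipeline until it is accepted, on blocks from $[t_i]$, before it sees the next one. Every run is charged. An *informed* scheduler is given $A_i$ on arrival. A *blind* scheduler sees only the arrival time and the validator's answers.

An *exact* validator accepts precisely the sufficient runs. A *noisy* validator promises only to accept each sufficient run with probability at least $3/4$, conditional on the entire past. Validators are exact unless we say otherwise.

## 3 Thyme Architecture

Thyme replaces Sage's retry loop and leaves its access control in place.

**Limitations of Existing Rules.** Sage's heuristic prefers much data and little budget. Taken literally, this preference loses a logarithmic factor. Suppose one pipeline with $A_i=\{(k,\epsilon):k\epsilon\ge1\}$ arrives at each time $t$. A planner serves it from block $t$ alone. A scheduler that always reads all the data charges block 1 at least $\sum_{t\le n}1/t\ge\ln n$.

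Online load balancing would instead put prices on blocks and choose the cheapest sufficient run. A blind scheduler does not know which run that is, and raising prices separately for every failed attempt inflates them.

**Deposit Scheduling.** Thyme keeps a weight $w_g$ for each generation. Initially $w_g=p_g>0$, where $\sum_gp_g\le1$. At time $t$, let $h=\lfloor\log_2t\rfloor$ and $\bar a=\max(h-1,0)$. For $0\le a\le h$, define a suffix of the database and its price:

$$U_a=\{2^a,\dots,t\},\qquad P_a=\sum_{g=a}^{h}w_g .$$

Thyme uses only suffixes with $a\le\bar a$, and these have $|U_a|>t/2$. Set $\kappa=384$.

> **Algorithm 1: serving pipeline $i$.** Let $x_i=1/(3i(i+1))$. For $x=x_i,2x_i,4x_i,\dots$, perform the following *round*, stopping at the first ACCEPT.
>
> 1. Deposit $x$ on the newest generation: $w_h\leftarrow w_h+x$.
> 2. For $0\le a\le\bar a$, let $\theta_a$ be the largest integer power of two that is at most $\kappa x/P_a$.
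> 3. For each distinct value among the $\theta_a$, take the smallest $a$ with that value and run $(U_a,\theta_a)$.

Every suffix contains the newest generation. One deposit therefore raises all prices, and it accounts for all the runs of a round at once.

**Theorem 3.1 (Endless Training).** *Let $0<\beta<1$, and give the blocks of $G_g$ the ceiling*

$$K_g=768\ln\frac{4}{\beta p_g}.$$

*On any feasible elastic workload with noisy validators, with probability at least $1-\beta$, every pipeline is accepted and no run is ever refused. With exact validators this holds with certainty, even for $\beta=1$.*

With $p_g=1/((g+1)(g+2))$, block $j$ has ceiling at most $1536\ln(\log_2j+2)+768\ln(4/\beta)$. The ceiling does not depend on how long the platform runs.

## 4 Block Selection Theory

We first prove Theorem 3.1. We then prove a lower bound for a game on intervals, transfer it to blocks, and combine the two bounds.

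### 4.1 Analysis of Deposit Scheduling

We analyze Algorithm 1 with access control switched off. The real execution agrees with this one until a run is refused. Write $W=\sum_gw_g$.

**Lemma 4.1 (Charges).** *At any moment, the charges of all runs that have touched $G_g$ sum to at most $2\kappa\ln(W/p_g)$.*

*Proof.* Once $h\ge g$, the price $P_g$ never decreases and lies between $p_g$ and $W$. Consider a round with deposit $x$, and evaluate prices just after the deposit. A run that touches $G_g$ has $a\le g$, so its charge is at most $\kappa x/P_a\le\kappa x/P_g$. The charges in a round are distinct powers of two, so these charges sum to at most

$$\frac{2\kappa x}{P_g}\le2\kappa\ln\frac{P_g}{P_g-x}.$$

The price before the deposit was $P_g-x$, so the sum over rounds telescopes. ∎

It remains to bound $W$. The first step converts the plan into one that uses suffixes. Below, $h_i$ and $\bar a_i$ are the values at time $t_i$, and $U_{a_i}$ is also taken at that time.

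**Lemma 4.2 (Reduction to Suffixes).** *A feasible elastic workload has sufficient runs $(U_{a_i},e_i)$, with $a_i\le\bar a_i$ and $e_i\le1$, such that for every $g$,*

$$\sum_{i:\,a_i\le g\le h_i}e_i\le8 .$$

*Proof.* Take a feasible plan $(B_i,\epsilon_i)$. Let $a_i\le\bar a_i$ be the largest index with $|U_{a_i}|\ge|B_i|$, and set $e_i=\epsilon_i|B_i|/|U_{a_i}|$. This run is sufficient by elasticity, and $e_i\le\epsilon_i\le1$.

Fix $g$ and let $T=[2^{g+2}-1]$. We claim that whenever $a_i\le g\le h_i$,

$$e_i\le\epsilon_i\,|B_i\cap T|\,/\,2^{g-1}.$$

If $h_i\le g+1$, then $B_i\subseteq T$ and $|U_{a_i}|>t_i/2\ge2^{g-1}$, which gives the claim. If $h_i\ge g+2$, then $a_i+1\le\bar a_i$, so maximality gives $|B_i|>|U_{a_i+1}|$. Hence $B_i$ omits fewer than $2^{g+1}$ blocks of $[t_i]\supseteq T$. Then $|B_i\cap T|\ge2^{g+1}$, and the claim follows from $e_i\le\epsilon_i$.

Feasibility gives $\sum_i\epsilon_i|B_i\cap T|\le|T|<2^{g+2}$. Summing the claim finishes the proof. ∎

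**Lemma 4.3 (Deposits).** *On a feasible elastic workload with noisy validators, every pipeline is accepted almost surely, and the limiting total weight satisfies $\mathbb E\,W_\infty\le4$. With exact validators, $W_\infty\le4$ always.*

*Proof.* Let $P_a^i$ be the prices when pipeline $i$ arrives, before it makes any deposit. Define

$$c_i=\inf\{\,eP_a^i:\ a\le\bar a_i,\ e\le1,\ (|U_a|,e)\in A_i\,\}.$$

This quantity is determined at arrival, although Thyme does not know it.

Consider a round with $x>4c_i/\kappa$. There is a sufficient run $(U_a,e)$ with $e\le1$ and $4eP^i_a\le\kappa x$. The pipeline's deposits so far total less than $2x$, so

$$2eP_a\le2eP_a^i+4x\le\kappa x/2+4x\le\kappa x .$$

Thus $\theta_a\ge e$. The round includes a run with charge $\theta_a$ on a superset of $U_a$, and that run is sufficient. Each such round therefore ends the pipeline with conditional probability at least $3/4$.

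The first such round has $x\le\max(x_i,8c_i/\kappa)$. The number $J$ of later rounds satisfies $\Pr(J\ge m)\le4^{-m}$, so $\mathbb E\,2^J\le3/2$. The pipeline's total deposit is less than twice its last one. Conditional on the history at arrival, its expectation is therefore at most

$$3x_i+24c_i/\kappa. \tag{1}$$

Let $W_N$ be the total weight after $N$ pipelines. Weights never decrease, so Lemma 4.2 gives, in every realization,

$$\sum_{i\le N}c_i\le\sum_{i\le N}e_iP^i_{a_i}\le8W_N .$$

Since $\sum_i3x_i\le1$ and $W_0\le1$, summing (1) yields

$$\mathbb E\,W_N\le2+\frac{192}{\kappa}\,\mathbb E\,W_N=2+\tfrac12\,\mathbb E\,W_N .$$

These expectations are finite by induction, using (1) and $c_i\le W_{i-1}$. Hence $\mathbb E\,W_N\le4$, and monotone convergence gives the bound on $W_\infty$. With exact validators $J=0$, and the same inequalities hold without expectations. ∎

*Proof of Theorem 3.1.* By Markov's inequality, $W_\infty\le4/\beta$ with probability at least $1-\beta$. On that event, Lemma 4.1 keeps every block within its ceiling forever. With exact validators, use $W_\infty\le4$. ∎

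### 4.2 The Interval Game

The game has *stages* $1,\dots,D$, each with a load that starts at zero. Requests arrive at strictly increasing stages. A request at stage $q$ has a finite menu of options $(a,c)$, with $a\le q$ and $c>0$. Choosing $(a,c)$ adds $c$ to the loads of stages $a,\dots,q$. A *policy* sees each menu on arrival and chooses immediately, possibly at random.

For the induction we also use *open* requests, which may be declined by paying a stated fee. Fix an integer $H\ge1$, and call a policy *safe* if it never lets a load exceed $H$.

We build sequences on which safe policies pay far more in fees than an offline solution does. Each step of the construction multiplies the gap by four. A larger gap makes the next step cheaper, so the total number of stages is only exponential in $H$.

**Lemma 4.4 (Amplification).** *Let $S_r=\lceil8H/2^r\rceil$. For each $r\ge0$ there is a random sequence $\Gamma_r$ of open requests, on a fixed number $D_r\le32^{S_1+\dots+S_r}$ of stages, such that:*

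*(a) every outcome has an offline solution with loads at most $1-2^{-r}$ that pays at most 1;*

*(b) every safe policy pays at least $4^r$ in expectation;*

*(c) the fees of all requests sum to at most $16^r$.*

*Proof.* Let $\Gamma_0$ be one request with an empty menu and fee 1. For $r\ge1$, write $S=S_r$.

**One trial.** A *trial* occupies $S$ consecutive slots of $D_{r-1}$ stages each. Draw a hidden length $\sigma\in\{1,\dots,S\}$ with $\Pr(\sigma\ge s)=16^{-(s-1)}$. Fill slots $1,\dots,\sigma$ with independent copies of $\Gamma_{r-1}$, and leave the other slots empty. Change each request in slot $s$, whose original fee is $f$, in two ways:

- add the *new option* $(a_0,2^{-r}f)$, where $a_0$ is the first stage of the trial;
- replace its fee by $16^{s-1}f$.

Define the trial's *value* as $V=\sum_{s\le\sigma}16^{s-1}$. Then $\mathbb E\,V=S$, and $1\le V\le M$ for $M=2\cdot16^{S-1}$.

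**The offline solution.** Use the solution from (a) in each slot, except that in slot $\sigma$ the declined requests take the new option. Their original fees total at most 1, so all loads are at most $1-2^{-(r-1)}+2^{-r}=1-2^{-r}$. The payment is at most $\sum_{s<\sigma}16^{s-1}\le V/16$.

**A safe policy.** Fix any history before the trial. In slot $s$, let $Y_s$ be the sum of the original fees of requests that take the new option. Let $Z_s$ be the same sum for declined requests.

First condition on $\sigma=S$. If we regard the new option as declining, then, given the earlier slots, the policy acts in slot $s$ as a safe policy for $\Gamma_{r-1}$. Hence $\mathbb E[Y_s+Z_s\mid\sigma=S]\ge4^{r-1}$. Safety at stage $a_0$ gives $\sum_sY_s\le2^rH$, and the choice of $S$ gives $2^rH\le4^{r-1}S/2$. Therefore

$$\sum_{s=1}^{S}\mathbb E[Z_s\mid\sigma=S]\ge4^{r-1}S/2 .$$

The requests through slot $s$ have the same distribution given $\sigma\ge s$ as given $\sigma=S$. Since the policy is online, its expected payment in the trial is

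$$\sum_{s=1}^S\Pr(\sigma\ge s)\,16^{s-1}\,\mathbb E[Z_s\mid\sigma=S]\ \ge\ \frac{4^{r-1}}{2}\,\mathbb E\,V. \tag{2}$$

**Repetition.** To form $\Gamma_r$, run independent trials on consecutive disjoint ranges of stages until their values sum to at least $M$. Multiply all fees by $8/M$, leaving the options unchanged. There are at most $M$ trials, and their total value lies in $[M,2M)$.

The offline solution pays at most $(8/M)(2M/16)=1$, which proves (a). All fees sum to at most $(8/M)\cdot2M\cdot16^{r-1}=16^r$, which proves (c).

Whether a trial takes place is determined by the earlier trials, and (2) holds conditionally on them. Summing (2) over the trials, a safe policy pays at least $(8/M)(4^{r-1}/2)M=4^r$ in expectation, which proves (b).

Finally, $D_r=MSD_{r-1}\le32^SD_{r-1}$, because $2S\le2^S$. ∎

**Lemma 4.5 (Interval Lower Bound).** *There is a random sequence of ordinary requests on $2^{55H}$ stages with two properties. Every outcome has an offline solution with loads at most 1. Every policy creates a load above $H$ with probability greater than $1/2$.*

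*Proof.* Choose $R$ with $2H\le2^R<4H$. In $\Gamma_R$, replace the right to decline at fee $f$ by the option $(1,2^{-R}f)$. By (a), the offline loads are at most 1.

Given a policy for this sequence, define a safe policy for $\Gamma_R$. It imitates the given policy, and declines when that policy takes a replacement option. From the first choice that takes the given policy above $H$, it declines everything.

By (b) and (c), this safe policy pays more than $4^R/2$ with probability at least $4^{-R}/2>1/(32H^2)$. If the given policy never exceeds $H$, the load of stage 1 shows that the payment is at most $2^RH\le4^R/2$. So the given policy exceeds $H$ with probability greater than $1/(32H^2)$.

Concatenate $32H^2$ independent copies on disjoint stages. The last bound holds for each copy conditionally on the earlier ones, so some load exceeds $H$ with probability at least $1-1/e$. Since $\sum_{r\le R}S_r\le8H+R$, the number of stages is at most

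$$32H^2\cdot32^{8H+R}\le2^{15}H^7\,2^{40H}\le2^{55H}.$$

Pad with empty stages. ∎

### 4.3 From Intervals to Blocks

A scheduler may choose any set of blocks, while a policy chooses only intervals. This freedom does not help, because a run that omits few blocks must cover most of every large generation.

**Theorem 4.6 (Running Out of Budget).** *Let $K\ge1$ be an integer, and fix any $D=2^{440K}$ generations $1\le g_1<\dots<g_D$. There is a random feasible elastic workload, with at most one pipeline in each of these generations and none elsewhere, on which every informed scheduler fails with probability greater than $1/2$. Here failure means leaving a pipeline unaccepted or giving some block in these generations loss greater than $K$.*

*Proof.* Apply Lemma 4.5 with $H=8K$. A request at stage $q$ becomes a pipeline at time $t=2^{g_q+1}-1$. For an option $(a,c)$, let $k_a=2^{g_q+1}-2^{g_a-1}$, the number of blocks in generations $g_a-1,\dots,g_q$. Note that $k_a\ge3t/4$. Give the pipeline the elastic set

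$$A=\{(k,\epsilon):\ k\ge k_a\text{ and }k\epsilon\ge k_ac/2\text{ for some option }(a,c)\}.$$

**Feasibility.** When the offline solution chooses $(a,c)$, the plan charges $c/2$ to generations $g_a-1,\dots,g_q$. Fix a generation $g$ that the plan uses, and let $u$ be the first stage with $g_u\ge g$. A run that uses $G_g$ has $q\ge u$. It also has $g_a\le g+1$, and hence $a\le u+1$. So the interval $[a,q]$ contains $u$ or $u+1$. Both stages have load at most 1, so every block of $G_g$ has loss at most $(1+1)/2=1$.

**The scheduler.** Each accepted run is sufficient because of some option $(a,c)$. Choosing that option defines a policy, which we extend arbitrarily if a pipeline is never accepted.

The run has charge at least $(k_a/t)(c/2)\ge c/4$, and it omits fewer than $2^{g_a-1}$ blocks. It therefore covers more than half of $G_{g_u}$ for every $u\in[a,q]$, and adds at least $c/8$ to the average loss of each of these generations. If all pipelines are accepted and stage $u$ has load above $8K$, some block of $G_{g_u}$ has loss above $K$. ∎

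Taking $g_u=u$ gives loss $\Omega(\log\log n)$ within $n=2^{D+1}$ blocks.

### 4.4 Sustainable Ceilings

Call ceilings $(K_g)_{g\ge0}$, with all $K_g\ge1$, *sustainable* if some scheduler serves each feasible elastic workload within them with probability at least $1/2$.

**Theorem 4.7 (Kraft Inequality).** *Let $C=1600$. If $\sum_g2^{-K_g/C}\le1/2$, then a deterministic blind scheduler sustains $(K_g)$. If a randomized informed scheduler sustains $(K_g)$, then $\sum_g2^{-CK_g}\le1/2$.*

*Proof.* For the first part, run Thyme with $p_g=2^{-K_g/C}$. The hypothesis forces $K_g\ge C$, so

$$768\ln(4/p_g)\le533\,(2+K_g/C)\le K_g .$$

For the second part, Theorem 4.6 shows that for each integer $m\ge1$, at most $2^{440m}$ generations, including $G_0$, have $K_g\le m$. Group the generations by $m=\lceil K_g\rceil\le2K_g$. The sum is at most $\sum_{m\ge1}2^{440m-800m}\le1/2$. ∎

Let $\mathrm{Loss}(j)$ be the lifetime loss of block $j$ when no ceilings are enforced.

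**Corollary 4.8 (Iterated Logarithm).** *With $p_g=1/((g+1)(g+2))$, on every feasible elastic workload, Thyme almost surely has*

$$\limsup_{j\to\infty}\frac{\mathrm{Loss}(j)}{\log_2\log_2j}\le1065,$$

*even with noisy validators. There is one random feasible elastic workload on which every informed scheduler almost surely either leaves a pipeline unaccepted or has this limit superior at least $1/440$.*

*Proof.* The upper bound follows from Lemma 4.1, since $W_\infty$ is almost surely finite and $1536\ln2<1065$.

For the lower bound, concatenate independent instances of Theorem 4.6 for $K=1,2,\dots$, placing instance $K$ on generations $2^{440K}<g\le2^{440K+1}$. Their plans use disjoint blocks, so the workload is feasible. Given the past, each instance causes failure with probability greater than $1/2$. By the conditional Borel–Cantelli lemma, infinitely many do. Every block $j$ in the generations of instance $K$ has $\log_2\log_2j\le440K+2$. ∎

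**Other Accounting Rules.** The proofs use only that charges add. They therefore apply to zero-concentrated DP parameters, which add under adaptive composition [16]. In that setting error typically depends on $k$ and $k^2\epsilon$, where $\epsilon$ denotes the new charge, and such pipelines are elastic. Theorem 4.6 also holds for them: define $A$ by $k^2\epsilon\ge k_a^2c/2$, and note that $(3/4)^2/2\ge1/4$.

## 5 Evaluation

We evaluate the model analytically through three questions. (**Q1**) How much surplus data restores a fixed budget? (**Q2**) Does the lower bound need unusual tradeoffs? (**Q3**) Does the upper bound need elasticity? Proofs are in Appendix A.

### 5.1 Benefit of Surplus Data (Q1)

A scheduler has *surplus* $\eta\in(0,1]$ if it may use $\lfloor(1+\eta)t_i\rfloor$ blocks for pipeline $i$, while the plan still uses only the first $t_i$. It can get this surplus from a faster stream or by delaying each release.

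**Theorem 5.1 (Surplus).** *With surplus $\eta$, a deterministic blind scheduler serves every feasible elastic workload forever under the common ceiling*

$$1536\,\ln\big(8\lceil\log_2(1/\eta)\rceil+8\big).$$

*As $\eta\to0$, any sustainable common ceiling is $\Omega(\log\log(1/\eta))$, even for informed schedulers.*

This makes "fast enough" precise. A platform with $K$ times the planner's budget needs a surplus of $\exp(-\exp(\Theta(K)))$ as $K$ grows.

### 5.2 Standard Error Bounds (Q2)

Call a pipeline *standard* if, for some $k_0,b>0$,

$$A=\Big\{(k,\epsilon):\ \sqrt{k_0/k}+\frac{b}{k\epsilon}\le1\Big\}.$$

This requires sampling error plus privacy error to meet a target.

**Proposition 5.2.** *On some random feasible workload of standard pipelines, every blind scheduler that serves all pipelines has expected maximum loss $\Omega(\log\log n)$.*

Thyme is therefore optimal, up to a constant factor, even when each pipeline has just two unknown parameters.

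### 5.3 Inelastic Pipelines (Q3)

**Proposition 5.3.** *On feasible workloads of arbitrary monotone pipelines, an informed scheduler can keep the lifetime loss of block $j$ at $O(\log\log j)$. For blind schedulers, the optimal worst-case expected maximum loss after $n$ blocks is $\Theta(\log n)$.*

Elasticity thus matters only when tradeoffs must be found by retrying.

## 6 Related Work

*Privacy budget schedulers* have followed Sage in treating budget as a resource. DPF [2] targets fairness, DPack [3] maximizes the number or weight of scheduled tasks, and Cohere [4] allocates budget under priorities and rotates users to sustain operation. In these systems, tasks declare their demands and the scheduler decides which to grant. Khoshmehr and Beltran [5] give a competitive analysis for a single budget with computable demands. Their algorithm matches the offline expenditure on answers when all queries can be served. In our problem the scheduler must choose each demand across many blocks, and an unbounded gap appears on feasible workloads.

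*Accuracy-first mechanisms* [14] correlate noise so that retries on a fixed dataset cost little. Cummings et al. [15] design mechanisms for growing databases. Both change the private computation itself, whereas we treat pipelines as black boxes and select their data.

*Online load balancing* is the closest source of technique. Bounding total price by comparison with the offline solution, as in Lemma 4.3, follows Aspnes et al. [6]. That method is $O(\log d)$-competitive for $d$ resources and announced menus; see [7, Appendix A.3] for a recent general statement. Combined with our Lemma 4.2, it would give an informed $O(\log\log n)$ bound. The deposit rule is what extends the bound to blind schedulers.

The classical logarithmic lower bound [8] uses arbitrary subsets of machines. When jobs choose a single machine from nested sets, the ratio is constant [9]. Neither result covers our game, where each request's options are nested intervals ending at the newest resource. A single trial in Lemma 4.4 uses the geometric values and random stopping familiar from online knapsack lower bounds [12]. The recursive amplification is, to our knowledge, new.

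*Machine minimization* [10, 11] schedules jobs of fixed length within time windows. The counting in Lemma 4.2 is a form of the contribution bound of Chen, Megow and Schewior [10]. The $O(\log\log m)$ ratio of Im et al. [11] concerns a different parameter, the optimal number of machines, and their jobs cannot trade length against load. Lemma A.1 is in the spirit of the lower bound for universal restart strategies [13].

## 7 Summary and Future Work

Serving a feasible workload online under block composition costs a factor $\Theta(\log\log n)$ in privacy budget. Either unknown future pipelines or unknown tradeoffs force this cost, and Thyme handles both within it for elastic pipelines. Any constant surplus of data makes the cost bounded.

Our results are asymptotic. The constants are large, and we make no claim that Thyme beats Sage's heuristic at practical sizes. The lower bounds apply to black-box pipelines under additive block accounting, and they do not limit mechanisms that share noise across pipelines.

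We also treat all blocks as equally useful. If data expires after a fixed period, the database stops growing, and our lower bound applies only until then. If each pipeline instead has its own freshness window of unrestricted length, the lower bounds still hold. We do not know whether $O(\log\log n)$ is attainable in that setting.

## Appendix A: Proofs for Section 5

### A.1 Proof of Theorem 5.1

**Upper bound.** Define $h_i$, $\bar a_i$ and the suffixes using $t_i'=\lfloor(1+\eta)t_i\rfloor$. Apply the construction of Lemma 4.2 to the original plan, in which $|B_i|\le t_i$. Either $a_i=\bar a_i$, or maximality gives

$$2^{a_i+1}>t_i'-t_i+1>\eta t_i\ge\eta\,2^{h_i-1}.$$

In both cases $a_i\ge h_i-L$, where $L=\lceil\log_2(1/\eta)\rceil+1$.

For each $\nu\ge0$, send the pipelines with $\nu L\le h_i<(\nu+1)L$ to a separate copy of Thyme. This copy uses only generations $g\ge0$ with $(\nu-1)L\le g<(\nu+1)L$, gives each initial weight $1/(2L)$, and restricts $a$ to this range.

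The runs $(U_{a_i},e_i)$ remain available, so the proofs of Lemmas 4.1 and 4.3 apply to each copy. A copy charges a block at most $768\ln(8L)$, and each block is used by at most two copies.

**Lower bound.** Apply Theorem 4.6 to generations $1,\dots,D$, where $D=2^{440K}$. If $\eta\le2^{-D-1}$, then $t_i'=t_i$ throughout, so the ceiling $K$ is not sustainable. This gives $\Omega(\log\log(1/\eta))$. ∎

The lower bound does not depend on rounding. On any $D$ consecutive generations, a surplus $\eta\le2^{-D-2}$ adds fewer than $2^{g_1-2}$ blocks. An accepted run then still covers a quarter of each relevant generation, so only the constant changes.

### A.2 Proof of Proposition 5.2

**Lemma A.1 (Guessing).** *Suppose a pipeline has one of $u$ types, chosen uniformly. Assign nonnegative costs to runs so that a run sufficient for $m$ types costs at least $m\lambda$. A blind scheduler that serves the pipeline pays at least $\lambda(u+1)/2$ in expectation.*

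*Proof.* Fix the scheduler's coins and list the runs it makes while it keeps receiving RETRY. Order the types by their first sufficient run in this list. When the $m$-th type is accepted, the runs so far cover at least $m$ types, so they cost at least $m\lambda$. Average over $m$. ∎

For a standard pipeline, a run is sufficient exactly when $k>k_0$ and $\epsilon\ge b/(k-\sqrt{k_0k})$. For $k>k_0$ we have

$$(k-k_0)/2\le k-\sqrt{k_0k}\le k-k_0. \tag{3}$$

Fix an integer $\rho\ge1$ and let $d=2^\rho$. For each $h=d+1,\dots,2d$, send $\rho$ pipelines at time $t=2^{h+1}-1$. They have types $r=0,\dots,\rho-1$, in an independent uniformly random order. Type $r$ has

$$a=h-2^r+1,\qquad c_r=\frac{2^{-r}}{12\rho},\qquad k_0=t-2^{a-1},\qquad b=2^{a-1}c_r .$$

**Feasibility.** By (3), charge $4c_r$ on generations $a-2,\dots,h$ is sufficient. Each block lies in at most $2^r+2\le3\cdot2^r$ such runs of type $r$. Its loss is at most $\sum_r12\cdot2^rc_r=1$.

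**The scheduler.** Define the cost of a run as $\epsilon\sum_g|B\cap G_g|/|G_g|$. A run sufficient for type $r$ omits fewer than $2^{a-1}$ blocks, so it covers more than half of each of the $2^r$ generations $a,\dots,h$. By (3), it also has $\epsilon\ge c_r$.

If a run is sufficient for $m\ge1$ types, use the smallest type to bound its charge and the largest to bound its coverage. Its cost is at least $2^{m-1}/(24\rho)\ge m/(24\rho)$.

Even if the types of finished pipelines are revealed, Lemma A.1 gives expected cost at least

$$\sum_{u=1}^{\rho}\frac{u+1}{48\rho}\ge\frac{\rho}{96}$$

for each $h$. The total cost equals the sum of the average losses of $2d+1\le3d$ generations. So the expected maximum loss is at least $\rho/288$, within $n=2^{2^{\rho+1}+1}$ blocks. ∎

### A.3 Proof of Proposition 5.3

We use a standard fact about balancing. Suppose loads start equal, and each step adds a common amount, at most $\lambda$, to some number of least-loaded blocks. Then any two loads always differ by at most $\lambda$.

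A *local run* uses the least-loaded blocks of $G_{h-1}$, counting only earlier local runs. Our local runs have charge at most 1. They therefore give each block at most their average over its generation, plus 1.

**Informed upper bound.** Replace $A_i$ by the elastic set

$$\{(k',\epsilon'):\ k'\ge k,\ k'\epsilon'\ge ke\ \text{ for some }(k,e)\in A_i\text{ with }e\le1\}.$$

The workload remains feasible. Simulate Thyme on it without reading any data. Suppose the simulation accepts $(U_a,\epsilon)$ because of the pair $(k,e)$.

- If $k>|U_a|/4$, execute $(U_a,e)$. Here $e<4\epsilon$.
- Otherwise $k\le t/4<|G_{h-1}|$. Execute a local run on $k$ blocks with charge $e$. It raises the average loss of $G_{h-1}\subseteq U_a$ by at most $t\epsilon/2^{h-1}<4\epsilon$.

Both runs are sufficient. By Lemmas 4.1 and 4.3, a block of $G_g$ has lifetime loss at most $4\cdot768\ln(4/p_g)+1$.

**Blind upper bound.** For pipeline $i$, perform rounds with $y=2^{-i},2^{1-i},\dots$. In each round, run $([t],4y/t)$. If $h\ge1$, also make a local run on $k$ blocks with charge $\min(1,2y/k)$ for each $k=1,2,4,\dots,2^{h-1}$.

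A round succeeds once $y\ge|B_i|\epsilon_i$, where $(B_i,\epsilon_i)$ is the planned run. If $|B_i|>t/4$, the run on $[t]$ is sufficient. Otherwise the local run with $|B_i|\le k<2|B_i|$ is sufficient.

The values of $y$ used by pipeline $i$ thus sum to at most $2^{1-i}+4|B_i|\epsilon_i$. By feasibility, they sum to $O(2^h)$ over all pipelines with $h_i=h$. For these pipelines, the runs on $[t]$ add $O(1)$ to any block. Their local runs add $O(h)$ to blocks of $G_{h-1}$ and nothing elsewhere. The maximum loss by time $n$ is $O(\log n)$.

**Blind lower bound.** At time $n=2^h$, send $n$ pipelines with independent uniform types $r\in\{0,\dots,h\}$. Type $r$ requires $k\ge2^r$ and $\epsilon\ge2^{-r-1}$.

A planner places each minimal run on the least-loaded blocks of $[n]$. The average loss is $1/2$ and any two losses differ by at most $1/2$, so the workload is feasible.

Give a run the cost $|B|\epsilon$. A run sufficient for $m\ge1$ types costs at least $2^{m-2}\ge m/2$. By Lemma A.1, each pipeline costs at least $(h+2)/4$ in expectation. The expected average loss over the $n$ blocks is therefore at least $(h+2)/4$. ∎
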